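# Stokes points proliferate at a gapped ground state: the spherical *p*-spin model at large *p*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kent-Dobias and Kurchan argued that the gapped minima of a random landscape avoid Stokes points until the phase of the inverse temperature has turned through a large angle, and that a stationary point has only algebraically many Stokes neighbors. We show that both expectations fail for the ground state of the pure spherical $p$-spin model, for every sufficiently large fixed $p$ and with probability tending to one as the number $N$ of spins grows. Every fixed window of phases $(0,\theta_0)$ contains at least $2^N$ Stokes points of the ground state, each with multiplier $\pm1$. So does every fixed interval of phases between $\pi$ and an angle that vanishes at large $p$. What survives is protection in energy: multipliers vanish for nonreal stationary values in the part of an explicit annulus visible from the ground state energy. Both radii of the annulus are optimal to leading order in $p$. The required $p$ is very large, and small $p$ is not treated.

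## 1. Introduction

An integral over many variables can be continued in a parameter by splitting its contour into thimbles, one for each stationary point of the action [1]. The splitting changes only at Stokes points, where a gradient line joins two stationary points and one thimble picks up an integer multiple of another. A rugged landscape has exponentially many stationary points, so the method is practical only if those that matter rarely take part in such events.

Kent-Dobias and Kurchan [2], building on [3], proposed that the hessian decides the matter. Marginal stationary points should meet Stokes points as soon as the inverse temperature $\beta$ leaves the real axis. Gapped minima should be locally protected, and should avoid them until the phase of $\beta$ is large (§4.5 of [2]). Their evidence concerns the nearest neighbors of a minimum. It is extended to all Stokes points through a heuristic argument that the number of adjacent stationary points grows algebraically with the dimension (§2.3 and §4.3 of [2]).

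How far does the protection extend? We answer this for the ground state of the pure spherical $p$-spin model at large $p$. This case looks especially favorable, since the eigenvalues of the hessian are all nearly equal.

Put the spins on the complex unit sphere $\tilde\Omega=\{\mathbf x\in\mathbb C^N:\mathbf x^T\mathbf x=1\}$, and let
$$f(\mathbf x)=N^{-1/2}\sum_{i_1,\dots,i_p}J_{i_1\cdots i_p}\mathbf x_{i_1}\cdots\mathbf x_{i_p},$$
with independent real standard Gaussian couplings. The action of [2] is $Nf/\sqrt2$. A ground state $\sigma$ is a minimizer of $f$ on the real sphere. For $p\ge3$, $f(\sigma)\to-A$ in probability [4, 5], where $A$ is the positive zero of
$$\Theta(a)=\frac{1+\log(p-1)-a^2}{2}+\int_{-2}^2\frac{\sqrt{4-\lambda^2}}{2\pi}\log\Big|\lambda+a\sqrt{\tfrac p{p-1}}\Big|\,d\lambda. \tag{1}$$
In particular $A\sim\sqrt{\log p}$. Define
$$R=\sqrt{2\log A},\qquad M=\sqrt{\log R},\qquad r_-=\sqrt2\,M,\qquad r_+=\frac{A^2}{4M},$$
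so that $r_-\ll A\ll r_+$ at large $p$.

A stationary point $\tau$ can flow down to $\sigma$ only when $\arg\beta=-\arg(f(\tau)-f(\sigma))$. We call this angle the *phase* of $\tau$. We write $K(\sigma,\tau)$ for the Stokes multiplier, recalled in §2.1. A nonzero multiplier forces a Stokes line.

**Theorem.** *For every sufficiently small $\varepsilon>0$ there is a $p_0$ with the following property. Fix $p\ge p_0$, a number $\theta_0>0$, and a nonempty open interval $I\subset(2M/A,\pi)$. With probability tending to one as $N\to\infty$, the ground state satisfies the following.*

*(a) At least $2^N$ stationary points $\tau$, with distinct phases in $(0,\theta_0)$, have $K(\sigma,\tau)=\pm1$ and $|f(\tau)+r_-|\le2\varepsilon r_-$.*

*(b) At least $2^N$ stationary points $\tau$, with distinct phases in $I$, have $K(\sigma,\tau)=\pm1$ and $r_+\le|f(\tau)|\le(1+2\varepsilon)r_+$.*

*(c) If $f(\tau)$ is not real and the segment from $f(\sigma)$ to $f(\tau)$ lies in the annulus $(1+2\varepsilon)r_-\le|E|\le(1-2\varepsilon)r_+$, then $K(\sigma,\tau)=0$.*

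Since $\theta_0$ is chosen after $p$, no sector of fixed opening around real $\beta$ is free of Stokes points. Part (c) is a rigorous form of local protection, and (a) and (b) show that neither of its radii can be improved at leading order.

The description of adjacency by vanishing cycles goes back to Pham [6] and Howls [7], and has recently been used to decide which saddles contribute to a given integral [8]. Rigorous work on spin glasses at complex temperature has dealt with the free energy and the zeros of the partition function, for example [9, 10]. We know of no earlier evaluation of Stokes multipliers between the ground state and complex saddles of this model at large $N$. The closest real result is the replica calculation of Ros, Biroli and Cammarota [11]. They found exponentially many barriers around a deep minimum, the lowest of which have a vanishing isolated eigenvalue. That observation suggests the nearly degenerate saddles used for (a).

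Section 2 collects facts about vanishing cycles. Section 3 studies the random landscape around a stationary point and finds many wells of prescribed shape in it. Section 4 constructs the vanishing cycle of the ground state and intersects it with the cycles of those wells.

## 2. Stokes points by vanishing cycles

### 2.1. The multiplier as an intersection number

We first remove some coincidences. Write $n=N-1$.

**Lemma 1.** *For $p\ge4$, almost surely $f$ has finitely many stationary points on $\tilde\Omega$, all nondegenerate, and its gradient is bounded below outside a compact set. Moreover, each nonhorizontal ray from the value of a real stationary point contains the values of at most one pair $\pm\tau$ of stationary points, apart from its origin.*

*Proof.* By the theorems of Sard and Bertini, outside a proper algebraic set of couplings $f$ is Morse and $\{f=0\}$ meets the projective quadric $\{\mathbf x^T\mathbf x=0\}$ transversally. By Euler's identity, $\partial f(\mathbf x)$ is then never proportional to $\mathbf x$ on that quadric. Homogeneity makes the tangential gradient grow like $|\mathbf x|^{p-1}$ on $\tilde\Omega$. This proves the first statement.

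Stationary points are locally analytic in the couplings, and a variation $\dot f$ changes $f(\tau)$ by $\dot f(\tau)$. Let $\sigma$ be real, let $f(\tau)$ and $f(\tau')$ be nonreal, and suppose $\tau'\notin\{\pm\tau,\pm\bar\tau\}$. The five points $\sigma,\tau,\bar\tau,\tau',\bar\tau'$ are projectively distinct, so they impose independent conditions on forms of degree $p\ge4$. Hence $(f(\sigma),f(\tau),f(\tau'))$ is a submersion to $\mathbb R\times\mathbb C^2$, and collinearity has probability zero. If $\tau'=\pm\bar\tau$, lying on one ray forces $\operatorname{Re}f(\tau)=0$, which also has probability zero. ∎

Gradient flow therefore makes $f$ a locally trivial fibration over its regular values. Suppose $f(\tau)$ is not real, and let $E$ lie on the open segment from $f(\sigma)$ to $f(\tau)$. At the phase of $\tau$, the thimble of $\sigma$ and the antithimble of $\tau$ cut the fiber $f^{-1}(E)$ in two $(n-1)$-spheres. These are the vanishing cycles $V_\sigma(E)$ and $V_\tau(E)$. The multiplier is their intersection number in the fiber,
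$$K(\sigma,\tau)=V_\sigma(E)\cdot V_\tau(E).$$
Up to sign, it is the coefficient of the thimble of $\tau$ in the jump of the thimble of $\sigma$ [1, 6]. If it is nonzero the spheres meet, and a common point lies on a Stokes line.

We will not need to solve the flow equations. Any continuous family of cycles in the fibers that starts as the vanishing cycle represents the same homology class. The intersection number is also unchanged when both cycles are carried along a path of regular values.

Complex conjugation reverses phases and preserves $|K|$. It therefore suffices to construct points with $\arg(f(\tau)-f(\sigma))$ in the required intervals, and we work in the upper half of the energy plane.

### 2.2. The neighborhood of a gapped stationary point

We need the Morse lemma with constants independent of the dimension.

**Lemma 2.** *Let $h$ be holomorphic on $|t|<20$ in $\mathbb C^d$, with $|h(t)-t^Tt|\le\mu$ and $\mu$ below an absolute constant. Then $h$ has a unique stationary point $t_*$ in $|t|<10$, and*
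$$t_*=O(|\partial h(0)|),\qquad h(t_*)=h(0)+O(|\partial h(0)|^2).$$
*On $|t|<10$ there are holomorphic coordinates $\zeta=t+O(\mu)$, covering $|\zeta|\le9$, in which $h=h(t_*)+\zeta^T\zeta$. They depend holomorphically on parameters and are real if $h$ is real. The value $h(t_*)$ is 1-Lipschitz in $h$ for the supremum norm.*

*Proof.* Cauchy's estimates on complex lines, with polarization, bound the first three derivatives of $h-t^Tt$ by $O(\mu)$ in operator norm on $|t|<15$. The contraction principle gives $t_*$ and the two estimates. Put
$$B(t)=\int_0^1(1-\lambda)\,\partial\partial h\big(t_*+\lambda(t-t_*)\big)\,d\lambda=\mathbb 1+O(\mu),\qquad \zeta=B(t)^{1/2}(t-t_*).$$
Taylor's formula gives the normal form. The map $\zeta$ is $C^1$-close to the identity, which gives injectivity and the covering. Finally, the admissible $h$ form a convex set, and the derivative of $h(t_*)$ in a direction $\dot h$ is $\dot h(t_*)$. ∎

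## 3. The ensemble of landscapes around a stationary point

From now on $\varepsilon$ is small, $p$ is large depending on $\varepsilon$, and $N$ is taken large last. Constants $C$ and $O(\cdot)$ are absolute. The symbol $o(1)$ refers to $p\to\infty$ at fixed $\varepsilon$, uniformly in $N$. An event has *overwhelming probability* if it fails with probability at most $e^{-c_0N}$ for large $N$, with $c_0>0$ independent of $N$. We use Gaussian concentration and the Sudakov–Fernique comparison in their standard forms [12].

### 3.1. Local fields at real and imaginary distance

For $z\in\mathbb C^n$ define
$$G(z)=\sum_{k=2}^p b_kH_k(z),\qquad b_k^2=\binom pk p^{-k}\le\frac1{k!},\qquad y=\Big(1+\frac{z^Tz}p\Big)^{-p/2}.$$
Here $H_k(z)=\sum\mathsf J_{i_1\cdots i_k}z_{i_1}\cdots z_{i_k}$, and all the $\mathsf J$ are independent centered real Gaussians of variance $1/N$. Thus
$$N\,\mathbb E\,G(z)G(z')=(1+z^Tz'/p)^p-1-z^Tz'. \tag{2}$$
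As recalled in §4.1, around a stationary point of energy $-A$ the action is $y(G-A)$. This is the decomposition into pure models used by Subag [13].

The two terms of $G-A$ become comparable near $|z|=R$. Given a real unit vector $u$, take local coordinates $t=(s,\xi)$, with $s\in\mathbb C$ and $\xi$ a complex vector orthogonal to $u$. Put
$$U(\xi)=(1-\xi^T\xi/R^2)^{1/2}u+\xi/R,$$
and define two local fields:
$$\psi^{\rm re}_u(t)=yG\ \text{ at }z=(R+s)U(\xi),\qquad \psi^{\rm im}_u(t)=G/y\ \text{ at }z=i(R+s)U(\xi).$$
We call these the real and imaginary cases. In both, $y$ depends only on $s$, and the factor multiplying $G$ is $e^{-(R+s)^2/2}(1+O(R^4/p))$.

Let $\kappa(t)=e^{-t^Tt/2}$. Since
$$U(\xi)^TU(\xi')=1-\frac{(\xi-\xi')^T(\xi-\xi')}{2R^2}+O(R^{-4}),$$
equation (2) gives, for $|t|,|t'|<4$,
$$N\,\mathbb E\,\psi_u(t)\overline{\psi_u(t')}=\kappa(t-\bar t')+O(1/R). \tag{3}$$
The field $\psi^{\rm re}_u$ is real for real $t$. In the imaginary case (2) also gives $N\,\mathbb E\,\psi_u(t)\psi_u(t')=o(1)$.

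Write $\|\cdot\|$ for the supremum over $|t|<1$. Each $\psi_u(t)$ is linear in $\mathsf J$. Its coefficient vector is holomorphic in $t$ and bounded by (3), hence $C$-Lipschitz on $|t|<1$. It follows that $\mathsf J\mapsto\psi_u$ is $C$-Lipschitz for $\|\cdot\|$. Comparison with a linear Gaussian field gives
$$\mathbb E\|\psi_u\|\le C. \tag{4}$$

### 3.2. Bounds in every direction

**Lemma 3.** *With overwhelming probability, for all real unit $u$, all $w\in\mathbb C$ and all $|s|\le R^{-1/2}$,*
$$|G(wu)|+|w^{-1}\partial_wG(wu)|\le C(1+|w|)^3e^{|w|^2/2}, \tag{5}$$
$$|\psi_u^{\rm re}(s,0)|\le(\sqrt2+o(1))M,\qquad |\psi_u^{\rm im}(s,0)|\le(1+o(1))M,\qquad |\partial_s\psi_u(s,0)|\le CM. \tag{6}$$

*Proof.* Comparison with a linear field gives $\mathbb E\sup_uH_k(u)\le\sqrt k$. By concentration, $|H_k(u)|\le2\sqrt k$ for all $u$ and $k\le p$ with overwhelming probability. The left side of (5) is then at most $C\sum_{j\ge0}\sqrt{j+1}\,|w|^j/\sqrt{j!}$. Cauchy–Schwarz with weights $(j+1)^{-2}$ gives (5).

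For (6), take a net of directions of mesh $1/(RM)$, with at most $(3RM)^n\le e^{NM^2(1+o(1))}$ points. By (3), $\psi^{\rm re}_u(0)$ has variance $(1+o(1))/N$. The vector $\psi^{\rm im}_u(0)\in\mathbb R^2$ has covariance $(\frac12\mathbb 1+o(1))/N$. A union bound gives the first two estimates at $s=0$ on the net. With (4), it also gives $\|\psi_u\|\le CM$ on the net.

Any other direction is $u'=U(\xi)$ for a net point $u$ and a real $|\xi|\le1/M$, and then $\psi_{u'}(s,0)=\psi_u(s,\xi)$. Cauchy's estimate finishes the proof. ∎

### 3.3. Wells of prescribed shape

Many directions come close to saturating (6), and in them the local field is nearly a multiple of $\kappa$. We need to prescribe two further quantities to any accuracy at fixed $p$.

In the real case put
$$c=-(1-\varepsilon)\sqrt2M,\qquad X(\psi)=(\psi(0),\partial_s\psi(0)).$$
In the imaginary case let $c$ be any complex number of modulus $(1-\varepsilon)M$, and put $X(\psi)=\psi(0)\in\mathbb C=\mathbb R^2$. Let $\mathcal C$ be the set of holomorphic functions on $|t|<1$, real in the real case, with
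$$\|\psi-c\kappa\|\le\varepsilon^2M.$$

**Lemma 4.** *Let $Y:\mathcal C\to\mathbb R^2$ be invariant under real orthogonal transformations of $\xi$ and Lipschitz uniformly in $N$, with $Y=X+O(\varepsilon^4M)$. Fix $Y_0$ with $|Y_0-X(c\kappa)|\le\varepsilon^4M$, and fix $\delta>0$, which may depend on $p$. With overwhelming probability there are $2^N$ directions $u$, pairwise more than $4/R$ apart, with*
$$\|\psi_u-c\kappa\|\le\tfrac12\varepsilon^2M,\qquad |Y(\psi_u)-Y_0|\le\delta.$$

The proof combines a second moment with concentration, a device due to Frieze [14].

*Proof.* **One direction.** Gaussian regression gives $\psi_u=\ell(X)+\psi^\perp$, with $\psi^\perp$ independent of $X=X(\psi_u)$. By (3), up to an error $o(1)|X|$, the function $\ell(X)$ is $(X_1+X_2s)\kappa$ in the real case and $X\kappa$ in the imaginary case. By (4), $\|\psi^\perp\|\le C$ with probability tending to one. On that event,
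$$|X-X(c\kappa)|\le\varepsilon^2M/20\quad\Longrightarrow\quad\|\psi_u-c\kappa\|\le\varepsilon^2M/4. \tag{7}$$

Extend $Y-X$ componentwise to a Lipschitz function of all $\psi$, still bounded by $O(\varepsilon^4M)$. The map $X\mapsto\mathbb E\,Y(\ell(X)+\psi^\perp)$ is continuous and within $O(\varepsilon^4M)$ of the identity. By Brouwer's theorem it takes the value $Y_0$ at some $X_*=X(c\kappa)+O(\varepsilon^4M)$.

Let $B$ be a small disc around $X_*$, of radius independent of $N$. Call $u$ *good* if
$$X(\psi_u)\in B,\qquad \|\psi_u-c\kappa\|\le\varepsilon^2M/4,\qquad |Y(\psi_u)-Y_0|\le\delta/2.$$
Put $P=\mathbb P(X\in B)$. By (7) and the concentration of $Y(\ell(X_*)+\psi^\perp)$, a given direction is good with probability at least $P/2$. The Gaussian density of $X$ gives, for large $N$,
$$P\ge e^{-NM^2((1-\varepsilon)^2+O(\varepsilon^2))}\ge R^{-(1-\varepsilon)(n-3)}. \tag{8}$$

**Two directions.** A real linear combination of the components of $X(\psi_u)$ with variance $1/N$ has the form $\sum_{k\ge2}a_kH_k(u)$, with $\sum a_k^2=1$. For $k<R^2/2$ we have $a_k^2\le CR^2e^{-R^2}R^{2k}/k!$. By the Poisson tail bound these terms sum to at most $e^{-R^2/10}$. So if $u^Tu'=q$, the largest correlation between linear combinations of $X(\psi_u)$ and of $X(\psi_{u'})$ satisfies
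$$\rho\le|q|^{R^2/2}+q^2e^{-R^2/10}.$$
Nelson's hypercontractive inequality [15] bounds the probability that both vectors lie in $B$ by $P^{2/(1+\rho)}$. We claim that
$$P^{2/(1+\rho)}\le P^2(1-q^2)^{-(n-3)/2}. \tag{9}$$
If $1-q^2\le R^{-2(1-\varepsilon)}$, this follows from (8) and $\rho\le1$. Otherwise
$$|q|^{R^2/2}\le q^2\exp\big[-(R^2/4-1)R^{-2+2\varepsilon}\big],$$
so $\rho\le q^2/(4\log R)$. Then (8) gives $P^{-2\rho}\le e^{(n-3)q^2/2}$, which implies (9).

**Counting.** Let $Z$ be the normalized volume of the good directions. The overlap of two uniform directions has density at most $\sqrt n\,(1-q^2)^{(n-3)/2}$. Thus $\mathbb EZ\ge P/2$ and $\mathbb EZ^2\le2\sqrt nP^2$. By the Paley–Zygmund inequality, $Z\ge P/4$ with probability at least $1/(32\sqrt n)$.

A cap of radius $4/R$ has volume at most $(4/R)^{n-1}$. When $Z\ge P/4$, a maximal separated set of good directions therefore has at least $\frac14(R^\varepsilon/4)^{n-1}\ge2^N$ elements.

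By Gaussian concentration, for any fixed $\delta'>0$ the vector $\mathsf J$ lies within distance $\delta'$ of this event with overwhelming probability. Moving $\mathsf J$ by $\delta'$ moves every $\psi_u$ by at most $C\delta'$. A small enough $\delta'$ proves the lemma. ∎

## 4. The *p*-spin ground state

### 4.1. What does the ground state see?

Around a real point $\sigma$ use the chart
$$\mathbf x=\frac{\sigma+z/\sqrt p}{(1+z^Tz/p)^{1/2}},\qquad \sigma^Tz=0,\quad|z|\le2R.$$
Distinct $z$ give projectively distinct points. For fixed $\sigma$, the polynomial $f(\sigma+z/\sqrt p)$ has independent homogeneous parts, and those of degree at least two have the law of $G$. If $\sigma$ is stationary with $f(\sigma)=-a$, the linear part vanishes and $f=y(G-a)$.

The ground state is chosen using the disorder, so the estimates of §3 must be transferred to it.

**Lemma 5.** *An orthogonally invariant property of $G$ that has overwhelming probability holds at the ground state with probability tending to one.*

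*Proof.* By the Kac–Rice formula [4, Lemmas 3.1 and 3.2], the mean number of real stationary points with $|a-A|\le\delta$ at which the property fails is
$$e^{\frac N2(1+\log(p-1))+o(N)}\;\mathbb E\Big[\big|\det\big(\mathsf W+a\sqrt{\tfrac{pN}{(p-1)n}}\,\mathbb 1\big)\big|\;;\ |a-A|\le\delta,\ \text{failure}\Big].$$
Here $o(N)$ refers to $N\to\infty$. The variable $a$ is centered Gaussian of variance $1/N$ and independent of $G$. The matrix $\mathsf W$ is GOE, determined by $G$, with limiting spectrum $[-2,2]$.

For $\mu>0$, the quantity $\frac12\log\det((\mathsf W+x)^2+\mu^2)$ is $O(1/\mu)$-Lipschitz in the standardized entries of $\mathsf W$. Apply concentration and the semicircle law, then let $\mu\to0$. This shows that $\frac1{2N}\log\mathbb E_{\mathsf W}\det^2$ is asymptotically at most the integral in (1), uniformly for bounded $a$.

If failure has probability at most $e^{-c_0N}$, Cauchy–Schwarz at fixed $a$ bounds the mean number by
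$$\exp\Big[N\Big(\sup_{|a-A|\le\delta}\Theta(a)-\frac{c_0}2\Big)+o(N)\Big].$$
Since $\Theta(A)=0$, this tends to zero for small $\delta$. The ground state has $|a-A|\le\delta$ with probability tending to one. ∎

Multiplying $f$ by $A/a$ changes neither phases nor multipliers. This factor tends to one in probability. It therefore preserves (5) and (6), keeps the fields of Lemma 4 in $\mathcal C$, and changes $Y$ by an arbitrarily small amount. The margins $2\varepsilon$ in the theorem absorb the change in energies. We may thus assume
$$f=y(G-A).$$
In the two kinds of local coordinates this reads
$$f=-Ay+\psi_u^{\rm re},\qquad f=-Ay+y^2\psi_u^{\rm im}. \tag{10}$$
By (5), every eigenvalue of the hessian at $z=0$ is $A+O(1)$.

### 4.2. How far is the ground state protected?

We construct $V_\sigma$ by solving $f=E$ separately on each line $z=wu$, with $u$ real and $w$ complex. Write
$$v=\log y=-\tfrac p2\log(1+w^2/p)=-w^2/2+o(1).$$
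Let $\mathcal A$ be the annulus $(1+\varepsilon)r_-\le|E|\le(1-\varepsilon)r_+$. Let $\mathcal D$ be the set of $E\ne-A$ with $\operatorname{Im}E\ge0$ whose segment to $-A$ lies in $\mathcal A$.

**Lemma 6.** *For $E\in\mathcal D$ there is a solution $w(u,E)$ of $f(wu)=E$, continuous in $(u,E)$, at which*
$$\partial_wf\ne0,\qquad |y|\le(1-\varepsilon)\frac A{2M},\qquad|\operatorname{Im}v-\arg(-E)|<\frac\pi2. \tag{11}$$
*The cycles $W(E)=\{w(u,E)u:u\in S^{n-1}\}$ continue the vanishing cycle of $\sigma$. They are real for real $E>-A$.*

*Proof.* Consider the compact region
$$\mathcal R=\Big\{w:\ |w|\le2R,\ \ |\operatorname{Im}v|\le5,\ \ \frac{\varepsilon M}A\le|y|\le(1-\varepsilon)\frac A{2M}\Big\}.$$
On it $|\operatorname{Re}v|\le R^2/2$ and $|w|^2/2\le|\operatorname{Re}v|+C$, so the constraint $|w|\le2R$ is never saturated. Divide $\mathcal R$ into three zones.

*Middle zone,* $|\operatorname{Re}v|\le(R^2-\sqrt R)/2$. By (5),
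$$|G|+|dG/dv|\le CR^3Ae^{-\sqrt R/2}=o(A).$$
So $df/dv=y(G+dG/dv-A)$ does not vanish for $w\neq0$.

*Outer zone,* $\operatorname{Re}v>(R^2-\sqrt R)/2$. Here $w=\pm i(R+s)$ with $|s|\le R^{-1/2}$, and $ds/dv=O(1/R)$. By (6), both $|G|$ and $|dG/dv|$ are at most $(1+o(1))M|y|<A/2$. Again $df/dv\ne0$. When $|y|$ takes its largest allowed value,
$$|f|\ge|y|(A-|G|)\ge(1-\varepsilon^2-o(1))r_+,$$
so $f\notin\mathcal A$.

*Inner zone,* $\operatorname{Re}v<-(R^2-\sqrt R)/2$. Here $w=\pm(R+s)$ with $|s|\le R^{-1/2}$. By (6) and (10), $df/dv=-Ay+O(M/R)\ne0$. When $|y|$ takes its smallest allowed value, $|f|\le(\sqrt2+\varepsilon+o(1))M$, so $f\notin\mathcal A$.

Moreover, $|yG|<|f|$ at every point of $\mathcal R$ with $f\in\mathcal A$. In the first two zones this follows from $|G|<A/2$, and in the third from (6).

Near $w=0$ we have $f+A=(A/2+O(1))w^2+\cdots$. Lift the segment from $-A$ to $E$, starting in the direction of the principal root $\sqrt{E+A}$. Along the lift,
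$$Ay=-f\,(1-yG/f).$$
By continuity $\operatorname{Im}v$ stays within $\pi/2$ of $\arg(-f)\in(-\pi,0]$. Hence the lift never reaches the boundary of $\mathcal R$, and it extends to $E$. The implicit function theorem gives continuity.

For real $E>-A$ the lift is real. Just above $-A$, the cycle $W(E)$ is the real level set around $\sigma$, which is the vanishing cycle. ∎

The middle zone has $\frac12e^{\sqrt R/2}\le|f|\le2A^2e^{-\sqrt R/2}$. So $W(E)$ lies in the inner zone when $|E|\le2r_-$, and in the outer zone when $|E|\ge r_+/2$.

**Proof of (c).** If $f(\tau)\in\mathcal D$, then $W(f(\tau))$ contains no stationary point, by (11). As $E$ approaches $f(\tau)$ along the segment, $V_\tau(E)$ shrinks to $\tau$ and becomes disjoint from $W(E)$. Hence $K(\sigma,\tau)=0$. ∎

### 4.3. Where are the neighbors at a given phase?

If $\psi^{\rm im}$ were a constant $c$, the function $-Ay+cy^2$ would have the stationary value $-A^2/4c$. The argument of $c$ is free, which puts neighbors in every direction.

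Choose $E_c$ with $|E_c|=r_+/(1-\varepsilon)$ and $\arg(E_c+A)\in I$. Put
$$c=-\frac{A^2}{4E_c},\qquad y_0=\frac A{2c}=-\frac{2E_c}A.$$
Then $|c|=(1-\varepsilon)M$. Let $\psi=\psi^{\rm im}_u$ belong to $\mathcal C$.

**The stationary point.** Replace $s$ by the coordinate $\eta$ defined by $v=\log y_0+\log(1+\eta)$, with principal logarithms. For $|\eta|\le\frac12$ we have $s=o(1)$. By (10),
$$f/E_c=2(1+\eta)-(1+\eta)^2\psi/c,\qquad\psi/c=e^{-\xi^T\xi/2}+O(\varepsilon^2). \tag{12}$$
Set $\eta=\sqrt\varepsilon\,\eta'$ and $\xi=\sqrt{2\varepsilon}\,\xi'$. On the ball of radius 20,
$$(f/E_c-1)/\varepsilon=-\eta'^2+\xi'^T\xi'+O(\sqrt\varepsilon).$$
Lemma 2 gives a stationary point $\tau$. By (12) and Cauchy's estimate, the gradient of this scaled function at the origin is $O(\varepsilon^{3/2})$. Hence $f(\tau)/E_c=2-\psi(0)/c+O(\varepsilon^4)$, and
$$Y(\psi):=-\frac{A^2}{4f(\tau)}=\psi(0)+O(\varepsilon^4M).$$

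This function is Lipschitz by Lemma 2. Apply Lemmas 4 and 5 with $Y_0=c$ and small $\delta$. They give $2^N$ directions whose values $f(\tau)$ are as close to $E_c$ as we please. In particular $\arg(f(\tau)+A)\in I$.

**The multiplier.** Since that argument exceeds $2M/A$, the segment from $-A$ to $f(\tau)$ avoids the disc $|E|\le(1+\varepsilon)r_-$. Let $E_*$ be its point of modulus $(1-\varepsilon)r_+$. Then $E_*\in\mathcal D$ and $E_*/E_c=1-2\varepsilon+O(\varepsilon^2)$.

Multiply the Morse coordinates by a constant $1+O(\varepsilon)$. This gives coordinates $(\hat\eta,\zeta)=(\eta',\xi')+O(\sqrt\varepsilon)$ with
$$f=f(\tau)+\tfrac12(E_*-f(\tau))(\hat\eta^2-\zeta^T\zeta).$$
So $V_\tau(E_*)$ is represented by the sphere
$$\hat\eta^2-\zeta^T\zeta=2,\qquad\hat\eta\ \text{real},\quad\zeta\ \text{imaginary}. \tag{13}$$

The cycle $W(E_*)$ lies in the outer zone, and the sign in $w=\pm i(R+s)$ is constant on it by connectedness. It therefore has exactly one point over each real $\xi$ of the chart, and none over nonreal $\xi$. Take real $|\xi'|\le3$ and write $y=y_0(1+\eta)$ at that point. Then $|1+\eta|<1$ by (11), and $f=E_*$ gives
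$$\eta^2=2\varepsilon+(1+\eta)^2\varepsilon|\xi'|^2+O(\varepsilon^2).$$
Consequently
$$\eta'=-(2+|\xi'|^2)^{1/2}+O(\sqrt\varepsilon). \tag{14}$$
The last condition in (11) shows that $v$ is on the branch used to define $\eta$. Thus (14) describes a disc of $W(E_*)$ inside the Morse chart. Since $|\zeta|\le\sqrt2$ on (13), this disc contains every intersection of the two cycles.

On the disc, $\operatorname{Re}\zeta=0$ forces $\zeta=O(\sqrt\varepsilon)$ and $\hat\eta=-\sqrt2+O(\sqrt\varepsilon)$. In that neighborhood $\zeta$ is a coordinate on the fiber, and (13) is the set $\operatorname{Re}\zeta=0$. Up to sign, the intersection number is therefore the degree at zero of $\xi'\mapsto\operatorname{Re}\zeta$ on $|\xi'|\le3$. This map is within $O(\sqrt\varepsilon)$ of the identity, so $K(\sigma,\tau)=\pm1$.

At each $\tau$ the vector $U(\xi)$ is within $2/R$ of its direction $u$. The $2^N$ stationary points are thus projectively distinct, and Lemma 1 gives them distinct phases. This proves (b). ∎

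### 4.4. How soon do Stokes points appear?

Small phases come from real wells on the rim of the basin of $\sigma$. We tilt a well until its minimum has just merged with the barrier separating it from $\sigma$. The two then survive as a complex conjugate pair with nearly real energies.

Put $m=(1-\varepsilon)r_-$, and let $\psi=\psi^{\rm re}_u$ belong to $\mathcal C$, with $c=-m$.

**Reduction to one variable.** Set $s=\sqrt{2\varepsilon}\,x$ and $\xi=\sqrt{2\varepsilon}\,\xi'$. For $|x|,|\xi'|<20$,
$$\frac{\psi+m}{\varepsilon m}=x^2+\xi'^T\xi'+O(\varepsilon).$$
Apply Lemma 2 in $\xi'$, with $x$ as a parameter. It gives coordinates $(x,\zeta)$, respecting the real locus, in which
$$\frac{f+m}{\varepsilon m}=g(x)+\zeta^T\zeta,\qquad g=\varphi-\alpha,\qquad\varphi(x)=x^2+O(\varepsilon),\qquad\alpha=\frac{Ay}{\varepsilon m}. \tag{15}$$
With $L=\sqrt{2\varepsilon}\,R$, the definition of $y$ gives
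$$\alpha(0)=\frac{1+o(1)}{\varepsilon m},\qquad\alpha^{(j)}=(-L)^j\alpha\,(1+o(1))\quad(j=1,2,3).$$

On the real interval $[-5,5]$ we have $\varphi''=2+O(\varepsilon)$ and $\varphi'''=O(\varepsilon)$, while $\alpha''$ decreases from very large to very small values. Where $1\le\alpha''\le3$ we have $g'''\ge L/2$, and elsewhere $|g''|\ge\frac12$. So $g''$ has a single zero $x_1$, where it changes sign from negative to positive, and
$$|g''(x)|\ge\tfrac12\min(1,L|x-x_1|). \tag{16}$$
Since $\alpha''(x_1)=2+O(\varepsilon)$, the numbers $x_1$, $\alpha(x_1)$ and $\alpha'(x_1)$ are all $o(1)$.

**Tuning the slope.** Let $D=\min_{[-5,5]}g'=g'(x_1)$, and put
$$Y(\psi)=\big(\psi(0),\ m\sqrt{\varepsilon/2}\,D\big).$$
This is Lipschitz, by Lemma 2 and Cauchy's estimate.

The second component equals $\partial_s\psi(s_1,\xi_*)+o(M)$, where $s_1=\sqrt{2\varepsilon}\,x_1$ and $\xi_*$ is the stationary point of $\psi(s_1,\cdot)$. Lemma 2 gives $\xi_*=O(\varepsilon^2)$. Since $s_1=o(1)$ and $\partial_s\kappa(0,\xi)=0$, the component is $\partial_s\psi(0)+O(\varepsilon^4M)$.

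Apply Lemmas 4 and 5 with $Y_0=(-m,d)$ and $\delta=d/4$, where $d>0$ is as small as we please at fixed $p$. They give $2^N$ directions with
$$d/2\le m\sqrt{\varepsilon/2}\,D\le2d.$$
In particular $g$ is strictly increasing on $[-5,5]$. Below, constants in $O_p(\cdot)$ depend only on $p$ and $\varepsilon$.

Put $b=g'''(x_1)/2\ge L/4$. By Taylor's formula and Rouché's theorem, $g$ has a stationary point with
$$x_+=x_1+i\sqrt{D/b}+O_p(D),\qquad g(x_+)=g(x_1)+\tfrac{2i}3D^{3/2}b^{-1/2}+O_p(D^2).$$
Let $\tau$ be the point $(x_+,0)$. Since $g(x_1)=O(\varepsilon)$, we have $f(\tau)=-m(1+O(\varepsilon^2))$. The argument of $f(\tau)+A$ is positive and $O_p(d^{3/2})$, so it lies in $(0,\theta_0)$ for small $d$. The phases are distinct as in §4.3. It remains to compute the multiplier.

**A trapping rectangle.** Let $\nu=\operatorname{Im}x_+$ and
$$Q=\{|\operatorname{Re}x|\le5,\ 0\le\operatorname{Im}x\le\nu\}.$$
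Along the top side, the derivative of $\operatorname{Im}g$ is
$$\operatorname{Im}g'(x+i\nu)=\nu g''(x)+O_p(\nu^3),\qquad x\in[-5,5].$$
By (16), its zeros lie within $O_p(\nu^2)$ of $x_1$. There its own derivative $\nu g'''(x)+O_p(\nu^3)$ is positive. So it has a single zero, necessarily $\operatorname{Re}x_+$, and $\operatorname{Im}g\ge\operatorname{Im}g(x_+)$ on the top side.

On the vertical sides $|\operatorname{Re}g|>4$, and $\operatorname{Im}g>0$ off the real axis. By the minimum principle, $\operatorname{Im}g>0$ throughout $Q$ except on its bottom side.

**Lifting a path.** Choose $e_*\in[-2.6,-2.5]$ so that no stationary value of $f$ has real part $E_*=-m+\varepsilon me_*$. Note that $E_*<-(1+\varepsilon)r_-$.

In the scaled energy plane of (15), define a path $\Gamma$. It starts at $g(x_+)$, follows the segment toward the ground state energy until its real part is $e_*$, and then drops vertically to $e_*$. It meets no further stationary value. Its length is at most 3, and it stays in the disc of radius 3.

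The path has two lifts by $g$ starting from $x_+$. Both remain in $|x|\le4$. Indeed, where $3\le|x|\le5$ and $|g|\le3$ we have $|\alpha|\ge5$, so $|g'|\ge4L$, and a lift travels at most $3/(4L)$ there.

The path leaves $g(x_+)$ in a direction close to $-1$, and $g''(x_+)=2ib\nu+O_p(D)$. So the lifts leave $x_+$ in directions close to $\pm e^{i\pi/4}$, and one of them enters $Q$. Between the endpoints of $\Gamma$ its imaginary part lies strictly between $0$ and $\operatorname{Im}g(x_+)$, so this lift cannot leave $Q$. It ends on the bottom side, at the unique real root $x_*$ of $g=e_*$. The two lifts cannot merge, so the other ends at a nonreal root.

**The multiplier.** The lifts join to form an arc $\gamma$ through $x_+$. By (15), the vanishing cycle of $\tau$ carried along $\Gamma$ is
$$\big\{(x,\zeta):\ x\in\gamma,\ \ \zeta\in(e_*-g(x))^{1/2}S^{n-2}\big\}, \tag{17}$$
where $S^{n-2}$ is the real unit sphere. This is the matching cycle construction [16]. Stopping $\Gamma$ earlier gives a continuous family of such spheres, which shrinks to $\tau$ as the standard vanishing cycle.

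The vertical part of $\Gamma$ corresponds to energies in $\mathcal D$. The cycle of $\sigma$ carried along it is therefore $W(E_*)$, a component of the real level set. In the region $|x|\le5$, $|\zeta|\le3$, the real level set is a connected graph over real $\zeta$, because $g$ is increasing. The cycle $W(E_*)$ lies in the inner zone, so its point in direction $u$ belongs to this graph. Hence it contains the whole graph.

The only real point of $\gamma$ is $x_*$, so (17) meets $W(E_*)$ only at $(x_*,0)$. There $\zeta$ is a coordinate on the fiber, and $W(E_*)$ is $\mathbb R^{n-1}$. Since $\Gamma$ ends vertically, (17) is locally $e^{-i\pi/4}\mathbb R^{n-1}$. The intersection is transverse, so $K(\sigma,\tau)=\pm1$. This proves (a) and completes the proof of the theorem. ∎

## 5. Conclusion

For large fixed $p$, the ground state of the pure spherical model meets exponentially many Stokes points in every fixed window of small phases, despite its strongly gapped hessian. A gap therefore does not guarantee a sector in which the thimble of a minimum is unchanged, nor an algebraic bound on its number of neighbors. The protection proposed in [2] holds in energy, and ends at the radii $r_-$ and $r_+$.

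The neighbors constructed here lie an extensive height above the ground state. At large $|\beta|$ the integrand on their thimbles is exponentially smaller than at $\sigma$, so the theorem does not conflict with the leading-order phase boundary found in [2]. It concerns the exact thimble decomposition.

Several questions remain. Our $p_0$ is enormous, because $M$ grows like $\sqrt{\log\log\log p}$, and the case $p=3$ studied in [2] is not covered. We have shown that Stokes points accumulate at phase zero, but not that they fill $(0,2M/A)$. Part (c) concerns multipliers, and does not exclude Stokes lines whose contributions cancel. Finally, we have counted the neighbors of the ground state only, and not those of a typical saddle.

## References

[1] E. Witten, Analytic continuation of Chern–Simons theory, *AMS/IP Stud. Adv. Math.* **50** (2011) 347.

[2] J. Kent-Dobias and J. Kurchan, Analytic continuation over complex landscapes, *J. Phys. A* **55** (2022) 434006, arXiv:2204.06072.

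[3] J. Kent-Dobias and J. Kurchan, Complex complex landscapes, *Phys. Rev. Research* **3** (2021) 023064.

[4] A. Auffinger, G. Ben Arous and J. Černý, Random matrices and complexity of spin glasses, *Comm. Pure Appl. Math.* **66** (2013) 165.

[5] E. Subag, The complexity of spherical $p$-spin models: a second moment approach, *Ann. Probab.* **45** (2017) 3385.

[6] F. Pham, Vanishing homologies and the $n$ variable saddlepoint method, *Proc. Sympos. Pure Math.* **40**, part 2 (1983) 319.

[7] C. J. Howls, Hyperasymptotics for multidimensional integrals, exact remainder terms and the global connection problem, *Proc. R. Soc. A* **453** (1997) 2271.

[8] I. Aniceto, J. Feldbrugge and C. J. Howls, Which saddles contribute? The South-East rule for multidimensional integrals, arXiv:2606.28271.

[9] Klimovsky and Nguyen, The spherical Sherrington–Kirkpatrick model at complex temperatures: phase diagram and zero density, arXiv:2612.22599.

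[10] Zeros, chaos expansion and density of states of mean-field spin glasses up to the static transition, arXiv:2612.49795.

[11] V. Ros, G. Biroli and C. Cammarota, Complexity of energy barriers in mean-field glassy systems, *EPL* **126** (2019) 20003.

[12] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer (2007); M. Ledoux, *The Concentration of Measure Phenomenon*, AMS (2001).

[13] E. Subag, The geometry of the Gibbs measure of pure spherical spin glasses, *Invent. Math.* **210** (2017) 135.

[14] A. M. Frieze, On the independence number of random graphs, *Discrete Math.* **81** (1990) 171.

[15] E. Nelson, The free Markoff field, *J. Funct. Anal.* **12** (1973) 211.

[16] P. Seidel, *Fukaya Categories and Picard–Lefschetz Theory*, European Mathematical Society (2008).
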